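# ELEMENTWISE BACKWARD STABILITY FOR SEMIDEFINITE SYSTEMS AT POLYLOGARITHMIC EXTRA COST

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be symmetric positive semidefinite of order $n$, with positive diagonal and $m$ nonzero elements. We give a randomized procedure that uses any normwise backward stable solver for definite systems to find $x$ with $(A+\delta A)x=b$ and $|\delta A|\le\eta|A|$ elementwise. The matrices passed to the solver contain $O(m\log^4(n/\eta))$ nonzero elements in total. Nothing is assumed about the condition number, the signs, or the spread of the magnitudes in the solution. The procedure runs in floating point arithmetic without underflow or overflow, provided that $\eta$ exceeds the machine precision by a factor polynomial in $n$ and in the solver's stability constant, and logarithmic in $1/\eta$. In exact arithmetic it solves every such system in an expected $m\eta^{-1/2}\operatorname{polylog}(n/\eta)$ operations, and every diagonally dominant one in $m\operatorname{polylog}(n/\eta)$.

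## 1. Introduction

We consider a system $Ax=b$, $b\ne0$, where $A$ is symmetric positive semidefinite of order $n\ge2$, has positive diagonal, and contains $m$ nonzero elements. A method that runs with relative precision $\varepsilon$ is called *well-behaved*, with constant $g$, if it returns an $x$ with

$$\|b-Ax\|\le g\varepsilon\|A\|\|x\|. \tag{1}$$

A more demanding requirement is the elementwise inequality

$$|b-Ax|\le\eta\,|A||x|. \tag{2}$$

By the theorem of Oettli and Prager [12], (2) holds exactly when $(A+\delta A)x=b$ for some $\delta A$ with $|\delta A|\le\eta|A|$. Such a perturbation preserves the zeros of $A$ and the leading digits of its small elements. Bollen [2] calls a method *strongly well-behaved* if it attains (2) with $\eta$ a dimension-dependent multiple of $\varepsilon$.

Bollen proved that the gradient method (GM) is well-behaved when $\varepsilon$ times the condition number is small. In his fifth final remark he inferred from Skeel [13] that one step of iterative refinement makes it strongly well-behaved. This inference omits Skeel's hypothesis on the scaling of $|A||x|$, and fails without it.

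To see this, let $A$ be tridiagonal of order 3, with unit diagonal and off-diagonal elements $\omega\le\varepsilon$, a power of two. Let $b=e_1$. The GM meets its stopping criterion after one step, at $e_1$, and refinement gives $e_1-\omega e_2$. The third row of (2) then reads $\omega^2\le\eta\omega^2$.

The obstruction is not special to the GM. If $A$ is any irreducible tridiagonal matrix, $b=e_1$ and $\eta<1$, then (2) forces $x_n\ne0$; otherwise (2) fails in the row after the last nonzero component. Hence every method that builds $x$ from $b$ by linear combinations and products with $A$ needs $n-1$ products, however well conditioned $A$ is. This suggests that (2) may cost $n$ times as much as (1).

We show that the factor is only polylogarithmic. Let $0<\eta\le1/4$, let a well-behaved solver with constant $g$ be given, and assume

$$\varepsilon\{n^9\log(n/\eta)+gn^{3/2}\}\le c_0\eta, \tag{3}$$

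where $c_0$ is a sufficiently small absolute constant. Our main result, Theorem 3, gives a procedure that attains (2) with probability at least $1-1/n$. It applies the solver to principal submatrices of one scaled and slightly perturbed copy of $A$. These submatrices contain $O(m\log^3n\,\log(n/\eta))$ nonzero elements altogether. There are three consequences.

- In floating point arithmetic, under (3), inequality (2) can be attained at the cost of a Chebyshev-type iteration, up to logarithmic factors (Corollary 1).
- In exact arithmetic, (2) can always be attained in an expected $O(m\eta^{-1/2}\log^5(n/\eta))$ operations. For diagonally dominant $A$, the factor $\eta^{-1/2}$ can be replaced by a power of $\log n$ (Corollary 2).
- For a nonsingular diagonally dominant $A$ with nonpositive off-diagonal elements, and $b\ge0$, every component of the solution can be found to prescribed relative accuracy in a nearly linear number of exact operations (Corollary 3).

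At the limit of (3) we obtain strong good-behavior up to a factor $\log(1/\varepsilon)$, which we do not remove.

As far as we know, no nearly linear bound for (2) was available for general semidefinite matrices. Arioli, Demmel and Duff [1] deal with rows in which $|A||x|$ is tiny by weakening (2) there. Dereziński, Nakatsukasa and Rebrova [4] recently obtained *normwise* backward error $\eta$ in $O(m\eta^{-1/2})$ exact operations for every semidefinite system.

The work closest in method concerns the sign pattern of Corollary 3. Ghadiri, Nguyen and Yang [6] compute the components of the solution in order of decreasing size, by lowering a threshold. Farfan, Ghadiri and Yang [5] predict the next components from a low-diameter cover, in a distance defined by $A^{-1}$, and reach $mn^{o(1)}$ bit operations for polynomially bounded integer data. We take both ideas from them.

Their arguments rest on $A^{-1}\ge0$ and $b\ge0$, which exclude cancellation. Our point is that the freedom in (2) can replace these signs. After a random relative perturbation of $A$, cancellation costs at most a polynomial factor in every component. The estimate behind this is a symmetric, relative version of the smoothed bounds of Cheung and Cucker [3]. We build the cover with random shifts, as Miller, Peng and Xu [11] do for graphs.

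Section 2 contains the algebraic facts, which do not involve round-off. Subsection 3.1 describes the arithmetic and the basic iteration. Subsection 3.2 analyses this iteration and constructs the cover. Subsection 3.3 proves the main theorem and its corollaries, and Section 4 discusses their limits.

We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $\|v\|_B:=(v,Bv)^{1/2}$. Absolute values of vectors and matrices, and inequalities between them, are elementwise. $B_S$ is the principal submatrix of $B$ with index set $S$. All $O$-constants are absolute.

## 2. The exact solution of a nearby system

Inequality (2) is unchanged if $A,b,x$ are replaced by $DAD,\,Db,\,D^{-1}x$ with $D$ positive and diagonal. Using powers of two, we arrange that $1/4<a_{ii}\le1$, and hence $|a_{ij}|\le1$. From now on $A$ denotes the scaled matrix.

Let $\xi_{ij}=\xi_{ji}$ be uniformly distributed on $[-1,1]$, independently for $i\le j$. Put $\sigma:=\eta/(16n)$ and

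$$B_{ij}:=a_{ij}(1+\sigma\xi_{ij})\quad(i\ne j),\qquad B_{ii}:=a_{ii}(1+\tfrac12\eta+\sigma\xi_{ii}).$$

The random part has norm at most $\sigma n$, while the shift adds at least $\eta/8$ to each diagonal element. With $\mu:=\eta/16$ and $G:=B^{-1}$ we therefore always have

$$\begin{gathered}|B-A|\le\tfrac23\eta|A|,\qquad |B_{ij}|\le2,\qquad B_{ii}\ge\tfrac14,\\ \lambda_{\min}(B)\ge\lambda_{\min}(A)+\mu,\qquad |G_{ij}|\le1/\mu,\qquad G_{ii}\ge1/B_{ii}\ge\tfrac12 .\end{gathered}\tag{4}$$

Let $K$ be the least power of two with $K\ge2^{16}n^8/\eta$.

DEFINITION 1. A vector $\beta$ is *regular* if $\hat z:=G\beta$ satisfies $|G||B||\hat z|\le K|\hat z|$. Two indices $i,j$ are *near* if $|G_{ij}|\ge K^{-2}$. ■

Since $B_{jj}\ge1/4$ and $|\beta|\le|B||\hat z|$, a regular vector satisfies, for all $i,j$,

$$|G_{ij}|\,(|B||\hat z|)_j\le K|\hat z_i|,\qquad |G_{ij}||\hat z_j|\le4K|\hat z_i|,\qquad |G||\beta|\le K|\hat z|. \tag{5}$$

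LEMMA 1. *A fixed vector $\beta$ is regular with probability at least $1-1/(64n^2)$.*

*Proof.* Put $K_0:=K/(2n^2)$. Fix $i$ and a pair $j\le k$ with $a_{jk}\ne0$, and condition on all elements other than $s:=B_{jk}=B_{kj}$. By Cramer's rule, $\hat z_i$ is a quotient of two polynomials in $s$ of degree at most two. We estimate the probability that

$$|s|\,|\partial\hat z_i/\partial s|\le K_0|\hat z_i| \tag{6}$$

fails. If the numerator vanishes identically, (6) holds. Otherwise the logarithmic derivative of $\hat z_i$ is a sum of at most four terms $\pm1/(s-s_\nu)$. Since $|s|\le2|a_{jk}|$, failure requires $|s-s_\nu|\le8|a_{jk}|/K_0$ for some $\nu$. As $s$ is uniform on an interval of length $2\sigma|a_{jk}|$, this has probability at most $32/(\sigma K_0)$. There are at most $n^3$ triples, so (6) holds for all of them except with probability $2^{10}n^6/(\eta K)\le1/(64n^2)$.

For $j=k$, (6) says that $B_{jj}|G_{ij}\hat z_j|\le K_0|\hat z_i|$. For $j\ne k$ it says that $|u+u'|\le K_0|\hat z_i|$, where

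$$u:=B_{jk}G_{ij}\hat z_k,\qquad u':=B_{jk}G_{ik}\hat z_j .$$

The diagonal case and $B_{jk}^2\le B_{jj}B_{kk}$ give

$$|uu'|=B_{jk}^2\,|G_{ij}\hat z_j|\,|G_{ik}\hat z_k|\le K_0^2\hat z_i^2 .$$

So the smaller of $|u|,|u'|$ is at most $K_0|\hat z_i|$, and the larger is at most $2K_0|\hat z_i|$. Summation over $j$ and $k$ completes the proof. ■

For a regular vector, a small elementwise residual determines every component of the solution.

LEMMA 2. *If $\beta$ is regular and $|\beta-Bz|\le|B||z|/(10K)$, then $|z-\hat z|\le|\hat z|/9$.*

*Proof.* Put $H:=|G||B|/(10K)$ and $e:=|z-\hat z|$. Then $e\le H|\hat z|+He$ and $H|\hat z|\le|\hat z|/10$. By (4), $\|H\|<1$. Hence $e\le\sum_{k\ge1}H^k|\hat z|\le|\hat z|/9$. ■

The next lemma shows where to look for the components just below a threshold $t$, once the larger ones are known.

LEMMA 3. *Let $\hat z=G\beta$, and let $T$ be an index set with $|\hat z_i|\le2t$ for $i\notin T$. If $i\notin T$ and $|\hat z_i|>t/(2K)$, then there is a $j$ near $i$ such that*

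$$|\beta_j|\ge2t/K^2\qquad\text{or}\qquad|B_{jk}\hat z_k|\ge2t/K^2\ \text{ for some }k\in T .$$

*Proof.* Put

$$s_j:=\beta_j-\sum_{k\in T}B_{jk}\hat z_k=\sum_{k\notin T}B_{jk}\hat z_k .$$

The second expression gives $|s_j|\le4nt$ and $\hat z_i=(Gs)_i$. Some $j$ therefore has $|G_{ij}||s_j|>t/(2nK)$. It follows that $|G_{ij}|\ge1/(8n^2K)\ge K^{-2}$ and $|s_j|\ge\mu t/(2nK)$. One of the at most $n+1$ terms in the first expression has modulus at least $\mu t/(2n(n+1)K)\ge2t/K^2$. ■

We cannot afford to compute $G$, so near indices must be grouped indirectly. Let $p_1,\dots,p_n$ be independent of each other and of $B$, with $\operatorname{Prob}(p_k=l)=2^{-l-1}$ for $l=0,1,\dots$. Put

$$w_k:=K^{11p_k}. \tag{89}$$

We say that $k$ *dominates at* $i$ if $|G_{ik}|w_k\ge K^4|G_{il}|w_l$ for all $l\ne k$.

LEMMA 4. *Fix a matrix $B$ for which $e_1,\dots,e_n$ are regular, and fix $j$. With probability at least $1/2$, a single index dominates at all $i$ near $j$.*

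*Proof.* Given $p$, let $k$ be the first index that maximizes $|G_{jk}|w_k$, and increase $p_k$ by one. In the new vector, $k$ exceeds all its competitors by a factor $K^{11}$. The map is therefore injective, and it halves the probability of each point. So with probability at least $1/2$ there is a $k$ with $|G_{jk}|w_k\ge K^{11}|G_{jl}|w_l$ for all $l\neq k$.

Let $i$ be near $j$. Apply the second inequality of (5) to the columns of the symmetric matrix $G$. It shows that, for every $l$, each of $|G_{il}|$ and $|G_{jl}|$ is at most $4K^3$ times the other. The factor $K^{11}$ at $j$ thus leaves a factor $K^{11}/(16K^6)\ge K^4$ at $i$. ■

## 3. The method in the presence of round-off

### 3.1. Conventions and the basic iteration

*Arithmetic.* The elements of $A$ and $b$ are binary machine numbers, and each arithmetic operation has relative error at most $\varepsilon$. As in [2], underflow and overflow are excluded. Comparisons, extraction of an exponent and multiplication by a power of two are exact. Every operation, and drawing a random machine number, has unit cost. We use the standard bounds for sums and inner products [7, Chapters 3 and 4]. No assumption is made on the distribution of the rounding errors.

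The matrix $B$ serves only in the analysis. The machine uses the leading digits of the $\xi_{ij}$ and stores a symmetric matrix $\tilde B$ with $|\tilde B-B|\le5\varepsilon|B|$.

*The solver.* We assume that, given a principal submatrix $M$ of $\tilde B$ and a machine vector $r$, the solver returns $y$ with $\|r-My\|\le g\varepsilon\|M\|\|y\|$. Under (3), every such $M$ has smallest eigenvalue at least $\lambda_{\min}(A)+\eta/32$.

*The sweep.* The following iteration treats a system $Bz=\beta$, where $\beta\ne0$ is a machine vector. The set $T$ holds the indices whose components have been detected, and $U$ holds those still in the system. One pass through the loop is a *phase*. Let $J:=2\log_2K$.

**Sweep**

$x:=0$; $r:=\beta$; $T:=\emptyset$; $U:=\{1,\dots,n\}$;
$t:=$ the least power of two with $t\ge K\|\beta\|_\infty$;
repeat

1. Choose a *working set* $S$ with $T\cap U\subset S\subset U$.
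2. Apply the solver to $\tilde B_Sy_S=r_S$, and put $y:=0$ outside $S$.
3. Add to $T$ every $i\in S\setminus T$ with $|y_i|\ge t/4$, and record $t_i:=t$.
4. Let $d$ equal $y$ on $T$ and $0$ elsewhere. Put $x:=x+d$ and $r:=r-\tilde Bd$.
5. Delete from $U$ every $i\in T$ with $t=2^{-J}t_i$.
6. Put $t:=t/2$.

The residual is updated recursively and is never recomputed. Each component of $x$ receives at most $J+1$ corrections. Apart from the solver, a phase costs a constant times the number of nonzero elements in the rows indexed by $S$.

We call a phase *complete* if $S$ contains every $i\in U$ with $|\hat z_i|>t/(2K)$, where $\hat z=G\beta$. The choice $S=U$ is always complete.

### 3.2. Two basic theorems

THEOREM 1. *Assume (3), and let $\beta$ be regular. If all phases before a given one were complete, then the following statements hold at its start.*

(a) *$|\hat z_i|\le2t$ for $i\notin T$, and $t_k/5\le|\hat z_k|\le9t_k/8$ for $k\in T$.*

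(b) *$|x_i-\hat z_i|\le|\hat z_i|/8+t$ for all $i$.*

(c) *If $\hat z$ vanishes on $U$, then $|\beta-Bx|\le|B||x|/K$.*

*Proof.* Let $\bar x$ be the exact sum of the corrections $d$ made so far, and let $X$ be the sum of their absolute values. Let $v$ be the exact solution of $B_Uv_U=r_U$, extended by zero. Put $z:=\bar x+v$ and $\vartheta:=1/100$. We prove by induction that, at the start of each phase,

$$\|v\|_\infty\le t,\qquad |v_k|\le2\vartheta t\quad(k\in T), \tag{7}$$

$$|\beta-Bz|\le|B||z|/(10K). \tag{8}$$

Initially $z=v=\hat z$, and both statements hold. Assume them for a complete phase, and let primes denote the values at the start of the next one.

*The computed vector $y$.* By (8) and Lemma 2, $|z-\hat z|\le|\hat z|/9$. If $i\in U\setminus S$, then $i\notin T$ and $v_i=z_i$. Completeness therefore gives $|v_i|\le t/K$.

The vector $\hat y:=B_S^{-1}r_S$, extended by zero, is the $B$-orthogonal projection of $v$ onto the vectors supported in $S$. Comparing it with the restriction of $v$ to $S$, we obtain $\|v-\hat y\|_B\le\sqrt2\,nt/K$.

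The assumption on the solver gives $\|r_S-B_Sy_S\|\le\rho\|y\|$ with $\rho:=(3g+10)n\varepsilon$. Hence $\|\hat y-y\|_B\le\rho\|y\|/\sqrt\mu$. The number $E:=\|v-y\|_B/\sqrt\mu$ is at least $\|v-y\|$, and so

$$E\le\frac{\sqrt2\,nt}{K\sqrt\mu}+\frac\rho\mu\,(\sqrt n\,t+E).$$

By (3) and the size of $K$,

$$\|v-y\|\le E\le\vartheta t/2. \tag{9}$$

*The new vector $v'$.* For $i\in U$ we have $|r_i|=|(Bv)_i|\le2nt$, and $\|d\|_\infty\le2t$. Thus $r'=r-Bd+f$, with $|f_i|=O(n^2\varepsilon)t$ on $U$.

Let $\Pi$ be the $B$-orthogonal projection onto the vectors supported in $U'$. The vector $y-d$ is supported in $S\setminus T'\subset U'$. Consequently

$$v'=(y-d)+\Pi(v-y)+B_{U'}^{-1}f_{U'} .$$

The second term has norm at most $E$. The third has norm $O(n^{5/2}\varepsilon/\mu)t\le\vartheta t/2$. Therefore

$$\|v'-(y-d)\|\le\vartheta t,\qquad\|z'-z\|\le2\vartheta t, \tag{10}$$

where the second inequality uses $z'-z=\{v'-(y-d)\}+(y-v)$. Since $y-d$ vanishes on $T'$ and is at most $t/4$ in modulus elsewhere, (7) holds for the next phase.

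*The corrections do not cancel.* Let $k\in T'$. Its first correction has modulus at least $t_k/4$. By (7) and (9), a later correction made at threshold $t$ has modulus at most $3\vartheta t$, so the later corrections total at most $3\vartheta t_k$. Also $|v'_k|\le\vartheta t_k$. It follows that

$$|z'_k|\ge t_k/5\quad(k\in T'),\qquad X'\le2|z'|. \tag{11}$$

*The elementwise residual.* Each $r_i$ is a computed sum of $\beta_i$ and at most $n(J+1)$ products. In all phases up to the next one we therefore have

$$|r-(\beta-B\bar x)|\le\gamma\,(|\beta|+2|B||z'|),\qquad\gamma=O(nJ\varepsilon). \tag{12}$$

For $i\in U'$ we have $r'_i=(Bv')_i$, so the right-hand side of (12) bounds $|\beta-Bz'|_i$.

For $i\notin U'$, let $z^*$ be the value of $z$ at the start of the last phase in which $i\in U$. That phase had threshold $K^{-2}t_i$. As before, (12) bounds $|\beta-Bz^*|_i$. Summing (10) gives $\|z'-z^*\|\le4\vartheta K^{-2}t_i$. By (4) and (11), $t_i\le20(|B||z'|)_i$. Hence

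$$|B(z'-z^*)|_i\le2nK^{-2}(|B||z'|)_i .$$

Combining the two cases and using $|\beta|\le|\beta-Bz'|+|B||z'|$, we find

$$|\beta-Bz'|\le\frac{3\gamma+2nK^{-2}}{1-\gamma}\,|B||z'| .$$

Under (3), $\gamma K=O(c_0)$. This proves (8) for the next phase and completes the induction.

*Conclusion.* Lemma 2 gives $\frac9{10}|z|\le|\hat z|\le\frac98|z|$ at the start of every phase considered. For $i\notin T$ we have $|z_i|=|v_i|\le t$. At the start of the phase in which $k$ enters $T$, (7) and (9) give $0.245\,t_k\le|z_k|\le t_k$. This proves (a).

By (11) and (3), $|x-\bar x|\le O(J\varepsilon)X\le|z|/(100K)$. Together with (7) this proves (b).

If $\hat z$ vanishes on $U$, then $T\cap U=\emptyset$ by (a), and $v=z=0$ on $U$. Thus $z=\bar x$, and (c) follows from (8). ■

With $S=U$ the sweep is stable, but the number of phases grows with the spread of the magnitudes in $\hat z$. We use that choice only for right-hand sides of small spread, in order to construct a cover.

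**Cover.** Put $R:=\lceil\log_2(4n^2)\rceil$ and perform $R$ independent rounds, as follows.

1. Draw weights $w_k=K^{11p_k}$ as in Lemma 4. Abort if some $p_k>2R$.
2. For each of the $\lceil\log_2n\rceil$ binary positions $a$ and each digit $s\in\{0,1\}$, form a vector $w^{a,s}$. It equals $w_k$ where $k-1$ has digit $s$ in position $a$, and is zero elsewhere.
3. Run the sweep on each $w^{a,s}$, with $S=U$, until $t=K^{-4}$. Put $q_i^{a,s}:=\max(|x_i|,K^{-4})$.
4. Give index $i$ the digit $s$ in position $a$ if $q_i^{a,s}\ge K^2q_i^{a,1-s}$. If $i$ receives a digit in every position, these digits form its *label*. The indices with a common label form a *cluster*.

THEOREM 2. *Assume (3). The construction needs $O(\log^3n\,\log(n/\eta))$ phases. With probability at least $1-1/n$ it does not abort, $b$ is regular, and the clusters of all rounds have the following properties.*

(a) *Each index belongs to at most $R$ clusters.*

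(b) *For every $j$, some cluster contains all indices near $j$, including $j$ itself.*

(c) *For each cluster there is an index $k$ such that $|G_{ik}|\ge\zeta:=\frac12K^{-22R}$ for all its members $i$.*

*Proof.* There are $O(\log^2n)$ sweeps, each with $O(R\log K)$ phases. Property (a) is immediate.

We exclude three events, each of probability at most $1/(4n)$.

- Some $p_k$ exceeds $2R$. This has probability at most $nR\,2^{-2R-1}$.
- One of the vectors $b,e_1,\dots,e_n,w^{a,s}$ is not regular. There are at most $16n$ of them and they are independent of $B$, so Lemma 1 applies.
- The unit vectors are regular, but for some $j$ the event of Lemma 4 fails in every round. This has probability at most $n2^{-R}$.

Fix a round and an index $i$. Put $M^{a,s}:=\max_k|G_{ik}|w^{a,s}_k$ and $M:=\max_k|G_{ik}|w_k$. Then $M\ge G_{ii}\ge1/2$. The last inequality of (5) gives

$$M^{a,s}/K\le|(Gw^{a,s})_i|\le nM^{a,s},$$

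and Theorem 1(b) then gives

$$M^{a,s}/(3K)\le q_i^{a,s}\le2nM^{a,s}+K^{-4}. \tag{13}$$

Let $k$ attain the maximum $M$, and let $s$ be the digit of $k-1$ in position $a$. By (13), $q_i^{a,s}\ge M/(3K)$ and $q_i^{a,1-s}\le3nM$. Since $9nK<K^2$, index $i$ cannot receive the digit $1-s$. So if $i$ has a label, that label is $k-1$. As $|G_{ik}|=M/w_k\ge\zeta$, this proves (c).

If $k$ dominates at $i$, then (13) gives

$$K^2q_i^{a,1-s}\le(2n+2)K^{-2}M\le M/(3K)\le q_i^{a,s}$$

in every position. Hence $i$ does receive the label $k-1$, and (b) follows from Lemma 4. ■

### 3.3. Elementwise good-behavior

We now run one more sweep, with $\beta=b$, and let the cover select the working sets.

Each nonzero $b_j$ gives index $j$ the *key* $|b_j|$. When $k$ enters $T$, every $j$ with $\tilde B_{jk}\ne0$ receives the further key $|\tilde B_{jk}|t_k$. At the start of a phase we use up all keys of size at least $t/K^2$. When a key of $j$ is used, all clusters containing $j$ are switched on, permanently. The working set is

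$$S:=U\cap\bigcup\{\text{clusters that are on}\}.$$

This set contains $T\cap U$, because every index of $T$ was once in $S$.

A phase with empty $S$ changes nothing but $t$. We skip such phases by moving directly to the next threshold at which a key will be used. If $S$ is empty and no key remains, we stop and return $x$.

THEOREM 3. *Let $A$ be symmetric positive semidefinite with positive diagonal, let $0<\eta\le1/4$, and assume (3) and the conventions of Subsection 3.1. With probability at least $1-1/n$, whatever the rounding errors, the method stops with a vector $x$ that satisfies*

$$|b-Ax|\le\eta|A||x|,$$

*and the matrices passed to the solver contain $O(m\log^3n\,\log(n/\eta))$ nonzero elements in total. The number of all other operations has the same bound.*

*Proof.* Assume the conclusions of Theorem 2, and put $\hat z:=Gb$.

*Every phase is complete.* Suppose that the earlier phases were complete, so that Theorem 1(a) holds. Let $i\in U\setminus T$ satisfy $|\hat z_i|>t/(2K)$, and take $j$ from Lemma 3. For $k\in T$, Theorem 1(a) gives

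$$\tfrac12|B_{jk}\hat z_k|\le|\tilde B_{jk}|t_k\le6|B_{jk}\hat z_k|. \tag{14}$$

So $j$ has a key of size at least $t/K^2$, and all clusters containing $j$ are on. By Theorem 2(b), one of them contains $i$. Thus $i\in S$. The argument also covers the skipped phases.

*Each index is in few working sets.* Suppose that $i$ first enters $S$ at threshold $t$. Then a cluster containing $i$ has just been switched on by a key of some member $j$. By (14) and $|b|\le|B||\hat z|$,

$$(|B||\hat z|)_j\ge t/(6K^2).$$

Take $k$ from Theorem 2(c). The first two inequalities of (5) give, in turn,

$$|\hat z_k|\ge\frac{\zeta t}{6K^3},\qquad|\hat z_i|\ge\frac{\zeta^2t}{24K^4}.$$

By Theorem 1(a), index $i$ is in $T$ as soon as the threshold is below $|\hat z_i|/2$. It leaves $U$ at most $J$ phases later. Hence it belongs to

$$O(\log(K/\zeta))=O(\log n\,\log(n/\eta))$$

working sets. Multiplying by the length of row $i$ and summing bounds the work in all phases of this sweep.

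There are at most $m+n$ keys, which are kept in a heap at total cost $O(m\log n)$. Every skip uses a key, and every cluster is switched on at most once. So the sweep stops, and its cost is below the bound that Theorem 2 gives for the cover.

*The result satisfies (2).* At termination, $T\cap U=\emptyset$. If the sweep were continued, all further phases would be empty and complete. Letting $t\to0$ in Theorem 1(a) shows that $\hat z$ vanishes on $U$. Theorem 1(c) and (4) now give

$$|b-Ax|\le|b-Bx|+|B-A||x|\le(2/K+\tfrac23\eta)|A||x|\le\eta|A||x|.\quad■$$

By [2, Proposition 2], the GM can serve as the solver. Theorem 3 thus supplies a valid replacement for Bollen's remark.

A faster solver results from the second-order Richardson iteration combined with refinement. The stability of such iterations goes back to [15], and that of refinement to [8]. We include a proof in order to have the precise restriction that we need.

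LEMMA 5. *Let $M$ be a symmetric machine matrix of order at most $n$, with spectrum in a known interval $[L/\varkappa,L]$, $L>0$. Let $n^{3/2}\varepsilon\varkappa$ be below a suitable absolute constant. Then $My=r$ can be solved in a well-behaved way, with $g=O(n^{3/2})$, by $O(\varkappa^{1/2}\log(1/\varepsilon))$ products with $M$ and vector operations.*

*Proof.* After enlarging the interval, we may assume that $L$ is a power of two and that $\varkappa\ge4$ is a power of four. Put $q:=1-\varkappa^{-1/2}$ and $\hat u:=M^{-1}r$. Starting from $u_{-1}=u_0=0$, iterate

$$u_{k+1}:=u_k+q^2(u_k-u_{k-1})+(r-Mu_k)/L .$$

The matrix $Y:=((1+q^2)I-M/L)/(2q)$ has its spectrum in $[0,1]$. Let $\mathcal U_k$ be the Chebyshev polynomials of the second kind. Without round-off,

$$\hat u-u_k=q^k\,(\mathcal U_k(Y)-q\,\mathcal U_{k-1}(Y))\,\hat u .$$

On $[0,1]$ we have $|\mathcal U_k-\mathcal U_{k-1}|\le\sqrt2$ and $|\mathcal U_k|\le k+1$. The error is therefore at most $e^{-s}(\sqrt2+s)\|\hat u\|$, where $s:=k\varkappa^{-1/2}$.

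As long as the iterates have norm at most $3\|\hat u\|$, each step commits an error $O(n^{3/2}\varepsilon)\|\hat u\|$. These errors are amplified in total by at most $\sum_j(j+1)q^j=\varkappa$. By induction the iterates do stay in that ball, and after $4\varkappa^{1/2}$ steps the error is at most $\|\hat u\|/5$.

Now put $r_0:=r$. Let $d_j$ be the result of this iteration for the right-hand side $r_j$, and compute $r_{j+1}:=r_j-Md_j$. With $\nu_j:=\|M^{-1}r_j\|$, the rounding error in this update is $O(n^{3/2}\varepsilon)\|M\|\nu_j$. Hence $\nu_{j+1}\le\nu_j/4$.

After $\lceil\log_2(1/\varepsilon)\rceil$ updates, form $y$ by adding the $d_j$ from last to first. All errors sum geometrically, so $\|r-My\|=O(n^{3/2}\varepsilon)\|M\|\nu_0$. Finally,

$$\|y\|\ge(\tfrac45-\tfrac25-O(\varepsilon))\,\nu_0\ge\nu_0/3.\quad■$$

COROLLARY 1. *Let $A$ and $\eta$ be as in Theorem 3. Let bounds $0\le\lambda\le\lambda_{\min}(A)$ and $\|A\|\le\Lambda\le n$ for the scaled matrix be given; the choice $\lambda=0$ is allowed. If $\varepsilon n^9\log(n/\eta)\le c_0\eta/2$, then with probability at least $1-1/n$ inequality (2) is attained in*

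$$O\Big(m\,\Big(\frac{\Lambda}{\lambda+\eta}\Big)^{1/2}\log^5(n/\eta)\Big)$$

*floating point operations.*

*Proof.* The spectra of all $\tilde B_S$ lie in $[\lambda+\eta/32,\,2\Lambda]$. For sufficiently small $c_0$, Lemma 5 applies to them. Its constant $g=O(n^{3/2})$ changes the left-hand side of the hypothesis by at most an absolute factor, so Theorem 3 applies after $c_0$ has been decreased.

Error bounds that are valid for $\varepsilon$ remain valid for any larger value. We may therefore assume equality in the hypothesis, and then $\log(1/\varepsilon)=O(\log(n/\eta))$. ■

COROLLARY 2. *In exact arithmetic, let $A$ be symmetric positive semidefinite with positive diagonal, and let $0<\eta\le1/4$. A vector satisfying (2) can be computed in an expected $O(m\eta^{-1/2}\log^5(n/\eta))$ operations. If $A$ is diagonally dominant before scaling, then $m\operatorname{polylog}(n/\eta)$ operations suffice.*

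*Proof.* Take $g=1$, and regard $\varepsilon$ as a parameter that gives equality in (3). We use two published results. Each reduces the error of a system $My=r$, measured in $\|\cdot\|_M$, by a factor $\tau$.

- Let $M$ have $m'$ nonzero elements, diagonal at most $2$ and smallest eigenvalue at least $\alpha$. Accelerated coordinate descent with uniform sampling succeeds with probability at least $1/2$ in an expected $O(m'\alpha^{-1/2}\log(n/(\alpha\tau)))$ operations [9].
- If $M$ is symmetric and diagonally dominant with positive diagonal, an expected $m'\operatorname{polylog}(n)\log(1/\tau)$ operations suffice [14].

The choice $\tau=\varepsilon/2$ yields the residual required of the solver. This residual can be checked, and the call repeated if necessary.

The first result applies with $\alpha=\eta/32$. The second applies after the scaling has been undone, which does not change the norm of the error. Indeed, the relative increase of the diagonal in $\tilde B$ exceeds the relative change of every other element, so diagonal dominance is retained.

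Finally, we abandon any run that exceeds the bound of Theorem 3, test (2), and repeat on failure. The expected number of runs is at most two. ■

COROLLARY 3. *Let $A$ be nonsingular and, before scaling, diagonally dominant, with nonpositive off-diagonal elements. Let $b\ge0$ and $0<\tau\le1$, and let $\lambda>0$ be a given lower bound for the smallest eigenvalue of the scaled matrix. In exact arithmetic, a vector with*

$$|x-A^{-1}b|\le\tau A^{-1}b$$

*can be computed in an expected $m\operatorname{polylog}(n/(\lambda\tau))$ operations.*

*Proof.* Apply Corollary 2 with $\eta:=\tau\lambda/(10n^2)$. Then $Mx=b$, where $M=A+\delta A$ and $|\delta A|\le\eta|A|$. Cofactor expansion gives the path formula [10]

$$(M^{-1})_{ij}=\sum_\pi\ \prod_{(k,l)\in\pi}(-M_{kl})\ \frac{\det M_{V(\pi)}}{\det M}.$$

Here $\pi$ runs over the simple paths from $i$ to $j$, and $V(\pi)$ is the set of indices not on $\pi$. For $M=A$ all terms are nonnegative.

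Put $u:=n\eta/\lambda=\tau/(10n)$. For every index set $V$ we have $\|A_V^{-1}\delta A_V\|\le u$. On passing from $A$ to $M$, each product and each determinant therefore changes by a factor between $(1-u)^n$ and $(1+u)^n$. Every term changes by a factor between $1-\tau$ and $1+\tau$. Since $b\ge0$, so does every component of the solution. ■

## 4. Final remarks

1. The power $n^9$ in (3) comes mainly from the union bounds in Lemma 1 and Theorem 2, and we have not tried to lower it. It amounts to $O(\log n)$ guard digits, but it makes the guarantee asymptotic in nature. The logarithm in (3) comes from the $J+1$ corrections per component in (12).

2. The cost of the final sweep does not depend on the magnitudes of the components. On a machine with a short exponent range, the simpler choice $S=U$ may well be preferable. The cover is what removes the length of that range from the bound.

3. Bollen observed that the recursively updated residual of the GM tends to zero despite round-off, and regarded this as of academic interest. The same phenomenon is used twice here, in the sweep and in Lemma 5. An error committed for a large component is accepted once, as part of the backward error. It is not committed afresh while smaller components are being resolved.

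4. Corollary 3 has a polylogarithmic factor where [5] has $n^{o(1)}$. However, it counts arithmetic operations, whereas [5] counts bit operations. We have not analysed round-off in the solvers of [9] and [14], which is why Corollaries 2 and 3 are stated for exact arithmetic.

5. The perturbation $\delta A$ implied by (2) need not be symmetric. Symmetry of $A$ itself is used in Lemmas 1 and 4, and definiteness keeps all the subsystems well posed. We do not know whether a comparable reduction of (2) to (1) exists for general matrices.
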